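\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\conv}{\mathrm{CH}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\areg}{\alpha\textrm{-regret}}

\title{The Oracle Complexity of Online Linear Optimization\\ with Approximation Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \textit{online linear optimization} in $\reals^d$ over a set that is known only through an $\alpha$-approximation oracle, and ask how many oracle calls it takes to obtain the optimal, dimension-free $\alpha$-regret $O(T^{-1/2})$ in $T$ rounds. The best previous bounds are $O(T^2)$ and $O(dT\log T)$ calls in total. For $T\ge d\ln T$ we give an algorithm that makes $O(\min\{d^{3/2}\sqrt{T\log T},\,d^{5/2}\log T\})$ calls in total. We also prove a matching lower bound: for every fixed $\alpha\neq1$, if the oracle may return any $\alpha$-approximate answer at each call, then the number of calls needed is $\min\{T^2,\,d^{3/2}\sqrt T,\,d^{5/2}\}$, up to logarithmic factors.
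\end{abstract}

\section{Introduction}

In \textit{Online Linear Optimization} (OLO) \cite{KV}, a player selects a point of a set $\mK\subset\reals^d$ on each of $T$ rounds, and is then shown a linear function that determines its loss or payoff. For many sets of interest, such as the tours or vertex covers of a graph, even the offline problem is NP-hard, and all we have is an algorithm with approximation factor $\alpha$. The player is then judged by its \textit{$\alpha$-regret}, which compares its average loss with $\alpha$ times that of the best fixed point. Running the approximation algorithm is expensive, so we want to do it as rarely as possible.

Kakade, Kalai and Ligett \cite{KKL} obtained $\alpha$-regret $O(T^{-1/2})$ with $O(T)$ oracle calls per round. The main theorem of Garber \cite{Garber} reduced this to $O(d^2\sqrt T\log T)$ calls per round, or to $O(d^2\log T)$ calls for $\alpha$-regret $O(T^{-1/3})$. Hazan, Hu, Li and Li \cite{HHLL} then obtained the rate $O(T^{-1/2})$ with $O(d\log T)$ calls per round. To our knowledge this is the state of the art.

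We determine the total number of calls as a function of both $d$ and $T$, up to logarithmic factors (see Table \ref{table}). The answer is
\[
\mQ(d,T):=\min\{T^2,\ d^{3/2}\sqrt T,\ d^{5/2}\}.
\]
The first term is attained by \cite{KKL}. Theorem \ref{thm:main} attains the other two, with no dependence on $d$ and no logarithm in the regret. Theorem \ref{thm:lower} shows that none of the three terms can be improved.

The scope of the two bounds is as follows. The upper bound holds for every oracle whose answers meet the approximation guarantee, and in particular for an oracle that is a fixed map, as in \cite{Garber}. The lower bound holds for all randomized algorithms and uses an oblivious sequence of linear functions, but its oracle may answer differently on different rounds. For algorithms with deterministic queries it also holds with a fixed map. Our $d^{3/2}\sqrt{T\log T}$ bound has deterministic queries, so it is nearly tight in that model too when $T\le d^2$.

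\begin{table}[h]
\centering\small\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
Reference & $\areg$ & total number of oracle calls\\\hline
KKL \cite{KKL} & $T^{-1/2}$ & $T^2$\\\hline
Garber \cite{Garber} & $T^{-1/3}$ & $d^2T\log T$\\\hline
Garber \cite{Garber} & $T^{-1/2}$ & $d^2T^{3/2}\log T$\\\hline
Hazan et al.\ \cite{HHLL} & $T^{-1/2}$ & $dT\log T$\\\hline
This paper (Thm.\ \ref{thm:main}) & $T^{-1/2}$ & $\min\{d^{3/2}\sqrt{T\log T},\ d^{5/2}\log T\}$\\\hline
Lower bound (Thm.\ \ref{thm:lower}) & $T^{-1/2}$ & $\mQ(d,T)/\mathrm{polylog}(\min\{d,T\})$\\\hline
\end{tabular}
\caption{Full-information bounds, with $\alpha$ and the norm bounds treated as constants.}\label{table}
\end{table}

Our algorithm rests on two observations. First, a point need not be decomposed into oracle answers from scratch. Moving an already decomposed point a fraction $\epsilon\le1/2$ of the way to a target costs $O(\epsilon d)$ calls, amortized, so we pay only for the length of the path. Second, a long path can be exploited. We follow the payoffs only at resolution $d^{-1/2}$ in a suitable local norm, and after $d$ steps of this size, betting along one random direction has earned a constant. A potential with range $O(d\log T)$ limits how often this can happen. The total cost is therefore $d\cdot\sqrt d\cdot d\log T$.

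\subsection{Additional related work}
Lazy Follow the Perturbed Leader \cite{KV} makes $O(\sqrt T)$ calls in total in fixed dimension, but it does not work with a general approximation oracle. For exact oracles, lower bounds that are tight in sufficiently high dimension were recently proved by Sinha \cite{Sinha} and Weibel et al.\ \cite{Weibel}, and, for convex losses and randomized algorithms, by Aggarwal \cite{Aggarwal}. Like that of \cite{Aggarwal}, our hard instance combines fresh random directions with a simplex. There a nonlinear loss penalizes sparse points of the simplex. Here the losses are linear, and the penalty comes from correlating the answers with future noise.

Several of our ingredients are borrowed. The alternative between separation and decomposition is from \cite{Garber}. Running continuous exponential weights on a shrinking superset of the comparators, so that every cut improves the regret, is from \cite{HHLL}. Lifting to a cone follows \cite{ABH}, and amounts to integrating over the learning rate as in \cite{KvE}. The potential in Section \ref{sec:advance} is a truncated form of the universal barrier \cite{NN}, and we reduce it by center-of-gravity cuts, as in \cite{BV}.

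\subsection{Organization of the paper}
Section \ref{sec:prelim} defines the model and collects known tools. Section \ref{sec:advance} shows how to keep a moving point decomposed. Section \ref{sec:alg} contains the online algorithm and the main theorem, and Section \ref{sec:lower} contains the lower bound.

\section{Preliminaries}\label{sec:prelim}

\subsection{Online linear optimization with approximation oracles}
Let $\mK,\mF\subset\reals^d_+$ be compact sets whose points have Euclidean norm at most $R$ and $F$, respectively. On a query $c\in\reals^d_+$, the oracle returns some $s\in\mK$ with
\[
s\cdot c\le\alpha\min_{x\in\mK}x\cdot c\quad\text{if }\alpha\ge1\text{ (losses)},\qquad
s\cdot c\ge\alpha\max_{x\in\mK}x\cdot c\quad\text{if }0<\alpha<1\text{ (payoffs)}.
\]
Nothing else is promised about the answer. If it depends only on $c$, we call the oracle a \textit{fixed map}.

The vectors $f_1,\dots,f_T\in\mF$ are chosen before the game. The player knows $d,T,\alpha,R,F$. On round $t$ it may call the oracle, then plays $s_t\in\mK$, and then sees $f_t$. Since the oracle is its only access to $\mK$, it must play a point that the oracle has already returned. The $\areg$ is
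\[
\frac1T\sum_ts_t\cdot f_t-\frac\alpha T\min_{x\in\mK}\sum_tx\cdot f_t\quad(\alpha\ge1),\qquad
\frac\alpha T\max_{x\in\mK}\sum_tx\cdot f_t-\frac1T\sum_ts_t\cdot f_t\quad(\alpha<1).
\]
An algorithm has \textit{deterministic queries} if its calls are determined by the vectors and answers it has seen. It may still sample $s_t$ at random.

\subsection{Additional notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\ball(c,r)$ for a Euclidean ball, $\conv$ for the convex hull and $\dist$ for Euclidean distance. For $u\ne0$ let $\hat u=u/\|u\|$, and let $\hat0=0$. For a random variable $X$ under a measure $p$, let $\|X\|_p=(\E_pX^2)^{1/2}$. In formal statements and proofs, $O(\cdot)$ hides only absolute constants.

\subsection{Basic tools}

\subsubsection{The extended approximation oracle}
\begin{lemma}[{\cite{KKL}; \cite[Lemma 1]{Garber}}]\label{lem:ext}
For any $c\in\reals^d$, one oracle call yields its answer $s\in\mK$ and a vector $v$ such that $\|v\|\le(\alpha+2)R$ and $v\cdot c\le\min_{x\in\alpha\mK}x\cdot c$. Moreover, for all $f\in\mF$ we have $s\cdot f\le v\cdot f$ if $\alpha\ge1$, and $s\cdot f\ge v\cdot f$ if $\alpha<1$.
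\end{lemma}

We use this lemma to treat losses and payoffs together. Let $g_t=-f_t/F$ if $\alpha\ge1$ and $g_t=f_t/F$ otherwise. Put
\[
Z=\mK/R,\qquad Z^+=Z+\ball(0,1/T),\qquad B=3+2/\alpha.
\]
For $u\neq0$, apply Lemma \ref{lem:ext} to $c=-u$ and define the \textit{atom} $V(u)=v/(\alpha R)+\hat u/T$. Then
\begin{equation}\label{eq:V}
\|V(u)\|\le B,\qquad u\cdot V(u)\ge u\cdot z\quad\text{for all }z\in Z^+.
\end{equation}
Let $P$ be a set of atoms obtained so far. To \textit{play} $x_t\in\reals^d$ means to write the point of $\conv(P)$ nearest to $x_t$ as a convex combination of atoms, sample an atom accordingly, and play the corresponding $s\in\mK$. Each such pair satisfies $g_t\cdot s/(\alpha R)\ge g_t\cdot V(u)-1/T$. Hence, if $\dist(x_t,\conv(P))\le1/T$ on every round, then
\begin{equation}\label{eq:reduce}
\E[\areg]\le\frac{\alpha RF}T\Big(\max_{z\in Z}\sum_tg_t\cdot z-\E\sum_tg_t\cdot x_t+2\Big).
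\end{equation}

\subsubsection{Log-concave measures}
In the next lemma, item 1 is from \cite[Section 5]{LV}, item 2 is the standard consequence of Borell's lemma \cite{Borell}, item 3 is the degree-one case of \cite{CW}, and item 4 is from \cite{BL}.

\begin{lemma}\label{lem:lc}
There is an absolute constant $C_0\ge1$ such that for every log-concave probability density $p$ and every nonzero linear function $X$:
\begin{enumerate}
\item $\Pr(X\ge\E X)\ge1/e$, and the density of $X$ is at most $\mathrm{Var}(X)^{-1/2}$.
\item $\|X\|_p\le C_0\E|X|$, and $\Pr(|X|\ge C_0t\|X\|_p)\le2e^{-t}$ for all $t>0$.
\item $\Pr(|X|\le t\|X\|_p)\le C_0t$ for all $t>0$.
\item If $p$ is a log-concave function times the density of $\mathcal N(0,\sigma^2I)$, then $\Cov(p)\preceq\sigma^2I$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:compare}
Let $p$ be a log-concave probability density and let $p'$ be a probability measure with $\E_p(dp'/dp)^2\le M$. Then every linear function $X$ satisfies $\|X\|_{p'}\le O(M)\|X\|_p$ and $\|X\|_p\le O(M)\|X\|_{p'}$.
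\end{lemma}
\begin{proof}
Note that $M\ge1$. By Cauchy--Schwarz and item 2, $\E_{p'}X^2\le(M\E_pX^4)^{1/2}=O(\sqrt M)\|X\|_p^2$. By Cauchy--Schwarz and item 3, $p'(|X|\le t\|X\|_p)\le\sqrt{MC_0t}$ for $X\neq0$. This equals $1/2$ at $t=1/(4MC_0)$, which gives the second claim.
\end{proof}

\section{Oracle-efficient Decomposition of a Moving Point}\label{sec:advance}

Throughout the game we keep a growing set of atoms $P$ and a point $x$, which we call the \textit{pointer}. Initially $x$ is an arbitrary atom and $P=\{x\}$. Fix $U\ge1$ and define
\[
\varphi(u)=\max_{v\in P}u\cdot(v-x),\qquad\Psi=\ln\E_{u\sim\mathrm{Unif}(\ball(0,U))}\,e^{-\varphi(u)}.
\]
Let $\nu$ be the log-concave density on $\ball(0,U)$ proportional to $e^{-\varphi}$, and let $\bar u$ be any vector within distance $1/(2B)$ of its mean. These objects are recomputed whenever $x$ or $P$ changes.

Algorithm \ref{alg:advance} moves the pointer towards a target $b$, and calls the oracle only when a step would raise $\Psi$ too quickly. If it finishes, it has moved the pointer from $x$ to $b+e^{-\delta}(x-b)$. Otherwise it stops on the way and returns a \textit{separating direction} $\bar u$. By \eqref{eq:V}, such a direction satisfies $\bar u\cdot z<\bar u\cdot b$ for all $z\in Z^+$. An execution that performs $i$ of its $k$ steps has \textit{elapsed duration} $i\delta/k$.

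\begin{algorithm}[H]
\caption{\textsc{Advance}$(b,\delta)$}\label{alg:advance}
\begin{algorithmic}[1]
\STATE input: target $b\in\ball(0,B)$, duration $\delta\ge0$ (if $\delta=0$, do nothing)
\STATE $k\gets\lceil\delta(2BU)^2\rceil$, $\ \epsilon\gets1-e^{-\delta/k}$
\FOR{$i=1\dots k$}
\WHILE{$\bar u\cdot(b-x)>12d$}
\STATE $v\gets V(\bar u)$
\STATE if $\bar u\cdot v<\bar u\cdot b$, \textbf{return} $\bar u$; otherwise add $v$ to $P$
\ENDWHILE
\STATE $x\gets x+\epsilon(b-x)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:advance}
Consider any moment in any sequence of executions of Algorithm \ref{alg:advance}. If $D$ is the total elapsed duration and $K$ is the number of atoms added so far, then
\[
\frac K7+\frac U2\,\dist(x,\conv(P))\le14dD+1+d\ln(2BU).
\]
\end{lemma}
\begin{proof}
The pointer stays in $\ball(0,B)$, so $\varphi$ is $2B$-Lipschitz. Initially $\Psi=0$.

Consider a step of the pointer. The \textbf{while} test has just failed, so $\E_\nu\,u\cdot(b-x)\le12d+1$. Hoeffding's lemma and $\epsilon\le\delta/k\le(2BU)^{-2}$ show that $\Psi$ increases by
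\[
\ln\E_\nu e^{\epsilon u\cdot(b-x)}\le(12d+1)\epsilon+\tfrac12\epsilon^2(2BU)^2\le14d\,\delta/k.
\]

Next consider the addition of an atom $v$. We have $\bar u\cdot(v-x)>12d$, so $\E_\nu\,u\cdot(v-x)\ge11d$. By Lemma \ref{lem:lc}, $u\cdot(v-x)\ge11d$ with $\nu$-probability at least $1/e$. On the other hand, condition on a ray from the origin on which $\varphi$ is positive. By homogeneity, $\varphi(u)$ then has density proportional to $t^{d-1}e^{-t}$ on an interval starting at $0$, so its mean is at most $d$. Markov's inequality gives $\nu(\varphi>10d)\le1/10$. Thus the new atom raises $\varphi$ by at least $1$ on a set of measure at least $1/e-1/10>1/4$, and it lowers $\varphi$ nowhere. Therefore $\Psi$ changes by at most $\ln(1-\frac14(1-e^{-1}))<-1/7$.

We have shown that $\Psi\le14dD-K/7$. By separation, some $u_0$ with $\|u_0\|\le U/2$ has $\varphi(u_0)\le-\frac U2\dist(x,\conv(P))$. Integrating over $\ball(u_0,1/(2B))$ gives
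\[
\Psi\ge\tfrac U2\dist(x,\conv(P))-1-d\ln(2BU).\qedhere
\]
\end{proof}

The accuracy parameter $U$ is paid for once in the whole game. All other costs are proportional to the movement of the pointer.

\section{An Algorithm for the Full Information Setting}\label{sec:alg}

In this section we assume $T\ge3$ and $T\ge d\ln T$. Let $\rho=1/(100C_0)$, let $\kappa\in(0,\rho]$ be a sufficiently small absolute constant, and let $C_1$ be a sufficiently large one. Set
\[
H=d\ln T,\qquad n=\lceil T/H\rceil,\qquad\sigma=\frac\kappa{500\sqrt n},\qquad U=(BT)^{C_1}.
\]
The algorithm has one more parameter $N$, which is either $\min\{d,n\}$ or $n$.

\subsection{The potential and its local coordinates}
The algorithm works in epochs. Between epochs it stores the sum $S$ of the vectors $g_t$ seen so far, a number $G$, and a convex cone $W$ of pairs $(w,\lambda)\in\reals^d\times\reals$. The number $G$ is the payoff that the algorithm credits to itself. The cone will always satisfy
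\begin{equation}\label{eq:cone}
\{(\lambda z,\lambda):z\in Z^+,\ \lambda\ge0\}\subseteq W\subseteq\{(w,\lambda):\|w\|\le2\lambda\}.
\end{equation}
Define
\[
\Phi=\ln\E_{(w,\lambda)\sim\mathcal N(0,\sigma^2I)}\big[\one_W\,e^{S\cdot w-G\lambda}\big],
\]
and let $p$ be the log-concave probability density proportional to $\one_We^{S\cdot w-G\lambda}$ times the Gaussian density.

\begin{definition}[Frame]\label{def:frame}
A frame for $p$ consists of $\mu\in\ball(0,2)$, a symmetric positive definite matrix $A$ and a number $\bar\lambda>0$, such that the linear functions $\xi=A^{-1}(w-\lambda\mu)$ and $\ell=\lambda/\bar\lambda$ satisfy
\[
\|\E_p\xi\|\le\kappa,\qquad\tfrac12I\preceq\E_p\xi\xi^\top\preceq2I,\qquad\tfrac12\le\E_p\ell\le2.
\]
The point with local coordinates $y$ is $x(y):=\mu+\rho Ay/\bar\lambda$.
\end{definition}

A frame always exists: take $\bar\lambda=\E\lambda$, $\mu=\E w/\bar\lambda$ and $A=\Cov(w-\lambda\mu)^{1/2}$. Every frame satisfies
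\begin{equation}\label{eq:frame}
\|\ell\|_p\le2C_0,\qquad\|A\|\le5\sigma,\qquad\rho\|A\|\le\bar\lambda.
\end{equation}
The first bound is item 2 of Lemma \ref{lem:lc}. The second follows from item 4, which gives $A^2/4\preceq\Cov(w-\lambda\mu)\preceq5\sigma^2I$. For the third, $\|w-\lambda\mu\|\le4\lambda$ on $W$, so $\|A\|^2/2\le16(2C_0\bar\lambda)^2$. In particular, $\|x(y)\|\le3\le B$ whenever $\|y\|\le1$.

Suppose the pointer is at $x(y)$ and $\|y\|,\|y'\|\le1/4$. The operation \textsc{Move}$(y')$ does nothing if $y'=y$, and otherwise calls
\[
\textsc{Advance}\Big(x\big(y+\tfrac34\tfrac{y'-y}{\|y'-y\|}\big),\ -\ln\big(1-\tfrac43\|y'-y\|\big)\Big).
\]
This moves the pointer along the segment to $x(y')$, unless a separating direction is found first. The target has local coordinates of norm at most $1$. The duration is at most $4\|y'-y\|$, because $-\ln(1-t)\le3t$ on $[0,2/3]$.

\subsection{The algorithm}
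Let $\psi(s)=\max_{|a|\le1}\{as-a^2/(4d)\}$. Then $\psi\ge0=\psi(0)$, and $\psi(s)\ge1/(4d)$ when $|s|\ge1/(2d)$. The derivative $\psi'(s)$ equals $2ds$ clipped to $[-1,1]$.

\begin{algorithm}[H]
\caption{One epoch}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE input: a frame. If \textsc{Advance} ever returns a separating direction $u$, the epoch ends at once with outcome \textsc{cut}.
\STATE with the pointer at $x(y)$, call \textsc{Advance}$(\mu,\ \ln\max\{1,4\|y\|\})$ \COMMENT{centering}
\STATE if $N<n$, draw $\theta$ uniformly from $\{\pm d^{-1/2}\}^d$; otherwise set $\theta\gets0$
\STATE \textsc{Move}$(\theta/4)$; \ \textsc{Move}$(-\theta/4)$; \ $q\gets0$
\FOR{$j=1\dots N$}
\STATE \textsc{Move}$(q/400)$; \ $\Delta\gets0$
\WHILE{$\|\Delta\|<N^{-1/2}$}
\STATE on the next round $t$, play $x_t=x(y_t)$, where $y_t=\frac18\big(q/100+\psi'(\theta\cdot\Delta)\,\theta\big)$
\STATE observe $g_t$; \ $h_t\gets Ag_t/\kappa$; \ $\Delta\gets\Delta+h_t$
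\STATE if $t=T$ or this epoch has lasted $n$ rounds, \textbf{return} \textsc{timeout}
\ENDWHILE
\STATE $q\gets q+\Delta$; \ if $\|q\|\ge100$, \textbf{return} \textsc{success}
\ENDFOR
\RETURN \textsc{success}
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Online linear optimization with few oracle calls}\label{alg:main}
\begin{algorithmic}[1]
\STATE $x\gets$ any atom; \ $P\gets\{x\}$; \ $S\gets0$; \ $G\gets0$; \ $W\gets\{\|w\|\le2\lambda\}$
\WHILE{rounds remain}
\STATE compute a frame for $p$ and run Algorithm \ref{alg:epoch}; let $g$ be the sum of $g_t$ over the epoch
\STATE $\gamma\gets1/250$ if the outcome is \textsc{success}, and $\gamma\gets-1$ otherwise
\STATE $S\gets S+g$; \ $G\gets G+g\cdot\mu+\kappa\rho\gamma/\bar\lambda$
\STATE if the outcome is \textsc{cut}, $W\gets W\cap\{a\cdot\xi\le\rho\ell\}$, where $a=Au/\|Au\|$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

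A cut preserves \eqref{eq:cone}. Indeed, every target is $x(y)$ for some $\|y\|\le1$, so $u\cdot(z-\mu)\le\rho\|Au\|/\bar\lambda$ for all $z\in Z^+$. Multiplying by $\lambda/\|Au\|$ gives $a\cdot\xi\le\rho\ell$ at the point $(\lambda z,\lambda)$.

\subsection{Analysis}
Within an epoch, let $\Delta_j$ be the last value of $\Delta$ in iteration $j$, and let $\bar q=\sum_th_t=\sum_j\Delta_j$. By \eqref{eq:frame} and $N\le n$,
\begin{equation}\label{eq:sizes}
\|h_t\|\le\frac1{100\sqrt n},\qquad\|\Delta_j\|\le\frac{1.01}{\sqrt N},\qquad\|\bar q\|\le102.
\end{equation}
The first lemma shows that the algorithm earns its credit in expectation.

\begin{lemma}\label{lem:credit}
Conditioned on the history up to the start of an epoch, including its frame, the expectation of $\sum_tg_t\cdot x_t$ over the epoch is at least the expected increase of $G$.
\end{lemma}
\begin{proof}
We have $g_t\cdot x_t=g_t\cdot\mu+(\kappa\rho/\bar\lambda)\,h_t\cdot y_t$. It therefore suffices to prove $\E\Gamma\ge\E\gamma$ for $\Gamma=\sum_th_t\cdot y_t$. Use the identity $2\sum_{i<j}\Delta_i\cdot\Delta_j=\|\bar q\|^2-\sum_j\|\Delta_j\|^2$ and the inequality $\psi'(s)h\ge\psi(s+h)-\psi(s)-dh^2$. Together with \eqref{eq:sizes}, they give, whatever the outcome,
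\[
8\Gamma\ge\frac{\|\bar q\|^2-2}{200}+\sum_j\psi(\theta\cdot\Delta_j)-d\sum_t(\theta\cdot h_t)^2.
\]
The adversary is oblivious, so the vectors $h_t$ of the next (at most) $n$ rounds are fixed by the conditioning. Extending the last sum to all of them gives $d\,\E\sum_t(\theta\cdot h_t)^2\le10^{-4}$. Hence
\begin{equation}\label{eq:gain}
\E\Gamma\ge\frac18\,\E\Big[\frac{\|\bar q\|^2}{200}+\sum_j\psi(\theta\cdot\Delta_j)\Big]-0.0013.
\end{equation}
Let $\pi$ be the probability of a cut. A cut may depend on $\theta$ in any way. In the absence of a cut, however, the vectors $\Delta_j$ and the outcome are fixed by the conditioning. There are three cases.

If that outcome is \textsc{timeout}, then $\gamma=-1$ always, and \eqref{eq:gain} suffices. In the other two cases $\E\gamma\le0.004-\pi$.

If the outcome is \textsc{success} with $\|\bar q\|\ge100$, then $\E\Gamma\ge6(1-\pi)-0.0013\ge0.004-\pi$.

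Otherwise all $N$ iterations are completed in fewer than $n$ rounds. Then $N=d<n$, so $\theta$ is random and $\|\Delta_j\|\ge d^{-1/2}$. The variable $X=(\theta\cdot\Delta_j)^2$ has $\E X\ge d^{-2}$ and $\E X^2\le3(\E X)^2$. By the Paley--Zygmund inequality, $|\theta\cdot\Delta_j|\ge1/(2d)$ with probability at least $3/16$. With probability at least $3/16-\pi$, this holds and there is no cut. Summing over $j$ in \eqref{eq:gain} gives
\[
\E\Gamma\ge\tfrac1{32}\big(\tfrac3{16}-\pi\big)-0.0013\ge0.004-\pi.\qedhere
\]
\end{proof}

The remaining lemmas hold on every execution.

\begin{lemma}\label{lem:step}
A \textsc{success} or a \textsc{cut} decreases $\Phi$ by at least a positive absolute constant, and a \textsc{timeout} increases it by at most $1$. The densities $p,p'$ before and after an epoch satisfy $\E_p(dp'/dp)^2\le30$.
\end{lemma}
\begin{proof}
Updating $S$ and $G$ multiplies the integrand in $\Phi$ by $e^{\kappa Y}$, where $Y=\bar q\cdot\xi-\rho\gamma\ell$. By \eqref{eq:frame} and \eqref{eq:sizes}, $\|Y\|_p\le150$. Item 2 of Lemma \ref{lem:lc} therefore gives a constant $C$, independent of $\kappa$, such that for small $\kappa$,
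\[
\E_pe^{\kappa Y}\le1+\kappa\E_pY+C\kappa^2,\qquad\|e^{\kappa Y}-1\|_p\le C\kappa\le1/20.
\]
This settles a timeout. After a success, $\E_pY\le102\kappa-\rho/500$, so $\E_pe^{\kappa Y}\le1-\kappa\rho/1000$ for small $\kappa$.

After a cut, the integrand is also multiplied by $\one\{X\le0\}$, where $X=a\cdot\xi-\rho\ell$. We have $|\E X|\le\kappa+2\rho\le1/20$. The standard deviation of $X$ is at least $\sqrt{1/2-\kappa^2}-2C_0\rho\ge1/2$. By item 1 of Lemma \ref{lem:lc}, each of the events $X\le0$ and $X\ge0$ has probability at least $1/e-1/10>1/4$. Thus $\E_p[e^{\kappa Y}\one\{X\le0\}]\in[1/5,4/5]$.

In all cases the multiplier has mean at least $1/5$ and second moment at most $1.05^2$. This gives the last claim.
\end{proof}

\begin{lemma}\label{lem:epochs}
We always have $|\Phi|=O(H)$, and there are $O(H)$ epochs. At the end of the game, $S\cdot z-G\le O(\sqrt T)$ for all $z\in Z$.
\end{lemma}
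\begin{proof}
Fix $z\in Z$ and $\lambda_0\ge\sigma/T$, and let $r=\sigma/(4T^2)$. A point $(w,\lambda)$ within distance $r$ of $(\lambda_0z,\lambda_0)$ has $\lambda\ge\lambda_0/2$ and $\|w-\lambda z\|\le2r\le\lambda/T$. So it lies in $W$, by \eqref{eq:cone}. Since $d\le T$, the Gaussian measure of $\ball(0,r)$ is at least $e^{-O(H)}$. Translate the integral defining $\Phi$ by $(\lambda_0z,\lambda_0)$, restrict it to the symmetric set $\ball(0,r)$, and apply Jensen's inequality. This gives
\begin{equation}\label{eq:philow}
\Phi\ge\lambda_0(S\cdot z-G)-\lambda_0^2/\sigma^2-O(H).
\end{equation}

A successful epoch of $k$ rounds has $1\le\sum_t\|h_t\|\le k\bar\lambda/(\kappa\rho)$, by \eqref{eq:frame}. Hence every epoch of $k$ rounds increases $G$ by at most $3k$, and $S\cdot z-G\ge-4T$ at all times. Taking $\lambda_0=\sigma/T$ in \eqref{eq:philow} gives $\Phi\ge-O(H)$.

Initially $\Phi\le0$, and there are at most $T/n+1\le H+1$ timeouts. Lemma \ref{lem:step} now gives both $\Phi\le O(H)$ and the bound on the number of epochs. Finally, taking $\lambda_0=\sigma\sqrt H$ in \eqref{eq:philow} gives $S\cdot z-G\le O(\sqrt H/\sigma)=O(\sqrt{Hn})=O(\sqrt T)$.
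\end{proof}

\begin{lemma}\label{lem:duration}
The total elapsed duration of all executions of \textsc{Advance} is $O(H\sqrt N+\ln B)$.
\end{lemma}
\begin{proof}
The \textsc{Move} operations of one epoch have total duration $O(1+\sum_j\|\Delta_j\|)=O(\sqrt N)$. It remains to account for centering. Let $\Lambda=\ln\max\{1,4\|y\|\}$, where $y$ denotes the local coordinates of the pointer. Centering decreases $\Lambda$ by exactly its elapsed duration, even if it is interrupted. During \textsc{Move} operations $\Lambda=0$. By Lemma \ref{lem:epochs}, it suffices to show that $\Lambda$ starts at $O(H+\ln B)$ and grows by $O(1)$ at each change of frame.

The first density $p$ is at most $e^{-\Phi}=e^{O(H)}$ times the Gaussian density. Apply Lemma \ref{lem:compare} to the functions $\lambda$ and $a\cdot(w-\lambda\mu)$, for unit vectors $a$. We get $\bar\lambda\le\sigma e^{O(H)}$ and $\|Aa\|\ge\sigma e^{-O(H)}$. So initially $\|y\|\le Be^{O(H)}$.

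Now consider a change of frame, and mark the new quantities with primes. Any linear function can be written as $X=a\cdot\xi+c\ell$. By Definition \ref{def:frame} and \eqref{eq:frame},
\[
|c|/2\le\|X\|_p+\kappa\|a\|,\qquad\|a\|/2\le\|X\|_p+2C_0|c|.
\]
Since $\kappa\le1/(100C_0)$, it follows that $\|a\|+|c|=O(\|X\|_p)$. At the point $\zeta=(\bar\lambda x,\bar\lambda)$ we have $\xi=\rho y$ and $\ell=1$. Therefore $|X(\zeta)|\le O(1+\|y\|)\|X\|_p$.

Take $X=a'\cdot\xi'$ for a unit vector $a'$. Lemmas \ref{lem:compare} and \ref{lem:step} give $\|X\|_p=O(1)$, and also $\bar\lambda'=O(\bar\lambda)$. Since $\xi'(\zeta)=(\bar\lambda/\bar\lambda')\rho y'$, we conclude that $\|y'\|=O(1+\|y\|)$.
\end{proof}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\alpha>0$, $T\ge3$ and $T\ge d\ln T$. For every $\alpha$-approximation oracle and every sequence $f_1,\dots,f_T\in\mF$, Algorithm \ref{alg:main} with $N=\min\{d,n\}$ satisfies
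\[
\E[\areg]=O\big(\alpha RF\,T^{-1/2}\big).
\]
On every execution, its total number of oracle calls over all $T$ rounds is
\[
O\Big(\min\big\{d^{3/2}\sqrt{T\ln T},\ d^{5/2}\ln T\big\}+d\ln\frac{\alpha+1}\alpha\Big).
\]
With $N=n$ and exactly computed moments, the algorithm has deterministic queries, the same regret bound, and makes $O(d^{3/2}\sqrt{T\ln T}+d\ln\frac{\alpha+1}\alpha)$ calls.
\end{theorem}
\begin{proof}
Every call after the first either adds an atom or ends an epoch. By Lemmas \ref{lem:advance}, \ref{lem:epochs} and \ref{lem:duration}, the number of calls is $O(dH\sqrt N+d\ln B)$. Since $H=d\ln T$ and $n\le2T/H$, this gives the stated counts.

The same lemmas show that the pointer is always within distance $O(T^3+T\ln(BU))/U$ of $\conv(P)$. For large $C_1$ this is at most $1/T$. Each $x_t$ is a convex combination of the points $x(q/400)$ and $x(\pm\theta/4)$, all of which the pointer has visited. Since $P$ only grows, $\dist(x_t,\conv(P))\le1/T$, and \eqref{eq:reduce} applies.

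The number of epochs is bounded, and by Lemmas \ref{lem:compare} and \ref{lem:step} so is $1/\bar\lambda$. We may thus sum Lemma \ref{lem:credit} over the epochs. With Lemma \ref{lem:epochs}, this gives
\[
\E\sum_tg_t\cdot x_t\ge\E G\ge\max_{z\in Z}\sum_tg_t\cdot z-O(\sqrt T).
\]
The regret bound now follows from \eqref{eq:reduce}.
\end{proof}

\paragraph{Remark on computation.} Theorem \ref{thm:main} counts oracle calls. The rest of the algorithm consists of $\mathrm{poly}(d,T,B)$ steps, each of which is linear algebra, a convex quadratic program, or an estimate of the first two moments of an explicit log-concave density. We allowed errors in $\bar u$ and in Definition \ref{def:frame} so that these estimates can be supplied by a polynomial-time sampler \cite{LV}, as in \cite{HHLL}. The degree of the polynomial is large, and we have not tried to reduce it.

\section{A Matching Lower Bound}\label{sec:lower}

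For fixed $\alpha$ and $T\geq3$, we now know that $O(\mQ(d,T)\ln^2T)$ calls suffice: use Theorem \ref{thm:main} if $T\ge d\ln T$, and the $O(T^2)$ bound of \cite{KKL} otherwise. This is optimal up to logarithmic factors.

\begin{theorem}\label{thm:lower}
For every positive $\alpha\ne1$ there is a constant $L_\alpha$ with the following property. Let $L\ge\max\{L_\alpha,\log_2\min\{d,T\}\}$ be a power of two. There are $R,F>0$ such that for every randomized algorithm that makes at most $Q\le\mQ(d,T)/L^{75}$ calls, some instance in $\reals^d$ forces
\[
\E[\areg]\ge L\cdot RF\,T^{-1/2}.
\]
If the algorithm has deterministic queries, the oracle can be taken to be a fixed map.
\end{theorem}

We first construct an unconstrained payoff game, and then embed it in the orthant. The payoffs consist of a \textit{signal}, which stays constant for many rounds and so can be learned, and of pure \textit{noise}. Whenever the oracle returns a point aligned with the signal, it attaches noise coordinates that are about to do badly.

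\subsection{The construction}
Let $d_0=\min\{d,T\}$, so that $\mQ=d_0^{3/2}\min\{\sqrt T,d_0\}$. One call is needed in order to play at all, so $Q\ge1$ and hence $d_0\ge L^{30}$. Put $J=L^{10}$. Let $n$ be the largest power of two not exceeding $d_0/J$, and let $m$ be the largest power of two not exceeding $\min\{T/J,\,n^2/L^6\}$. (The notation of Section \ref{sec:alg} is no longer in force.) Set
\[
k=\frac nJ,\qquad r=\Big\lfloor\frac Tm\Big\rfloor,\qquad\tau=\frac{3L}{\sqrt n},\qquad\vartheta=\frac1{2L\sqrt r},\qquad\eta=\frac{\vartheta\sqrt J}{12L}.
\]
Then $m\ge n\ge L^{20}$, $r\ge J$, $mr\ge T/2$ and $\eta\le1$. Also $n\ge d_0/L^{11}$ and $m\ge\min\{T,d_0^2\}/L^{29}$, so $n^{3/2}\sqrt m\ge\mQ/L^{31}$. Consequently,
\begin{equation}\label{eq:params}
\sqrt m\le\frac n{L^3},\qquad Q\le\frac{k\sqrt{nm}}{L^2},\qquad\vartheta\sqrt{J/n}=4\eta\tau,\qquad n,m,Q\le2^{3L}.
\end{equation}

\paragraph{Signal.} Divide the first $mr$ rounds into $m$ \textit{runs} of $r$ rounds, and divide the runs into $n/2$ \textit{eras} of $2m/n$ runs. Let $z_0=0$. For a run $j$ in era $a$, draw a fresh uniform vector in $\{\pm n^{-1/2}\}^n$, and let $e_j$ be its projection onto the orthogonal complement of $z_0,\dots,z_{a-1}$. Let $z_a$ be $m^{-1/2}$ times the sum of the $e_j$ over the first $a$ eras, and let $z=z_{n/2}$.

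The $e_j$ are martingale differences with $\|e_j\|\le1$. The projections have rank at least $n/2$, so $\E\|e_j\|^2\ge1/2$ and $\E\|z\|^2\ge1/2$. Given the earlier runs, $\E\exp(w\cdot e_j)\le\exp(\|w\|^2/(2n))$ for all $w$. Thus, if $I$ is an interval of runs and $u$ is chosen without access to the fresh vectors of $I$ and of later runs, then
\begin{equation}\label{eq:azuma}
\Big|\hat u\cdot\sum_{j\in I}e_j\Big|\le L\sqrt{|I|/n}
\end{equation}
fails with probability at most $2e^{-L^2/2}$.

\paragraph{Noise.} On each round draw an independent uniform $\chi_t\in\{\pm1\}^n$. Index its coordinates by pairs $(i,c)$, where $i\in[J]$ is a \textit{block} and $c\in[k]$ is a \textit{color}. On round $t$ of run $j$, the payoff vector is
\[
g_t=(\eta e_j,\ \chi_t/\sqrt n)\in\reals^{2n}.
\]
For colors $c_1,\dots,c_J$, let $b(c_1,\dots,c_J)\in\reals^n$ have coordinates $J^{-1/2}(\one\{c=c_i\}-1/k)$.

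\paragraph{Oracle.} Consider a query $(u,w)\in\reals^{2n}$ made during run $j$ of era $a$. Define
\[
s(i,c)=J^{-1/2}\Big(w(i,c)-\frac1k\sum_{c'}w(i,c')\Big),\qquad M_i=\max_cs(i,c),
\]
so that $w\cdot b(c_1,\dots,c_J)=\sum_is(i,c_i)$. Call $c$ \textit{acceptable} in block $i$ if $s(i,c)\ge-M_i$. The numbers $s(i,\cdot)$ sum to zero, so at least $k/2$ colors are acceptable. The oracle follows the first rule that applies.
\begin{enumerate}
\item If $(z-z_{a-1})\cdot u>\tau\|u\|$, return $(z,0)$.
\item If $\sum_iM_i\ge\tau\|u\|$, return $(z_{a-1},\,b(c_1,\dots,c_J))$, where $c_i$ is the first maximizer of $s(i,\cdot)$.
\item Return $(z_{a-1}+2\tau\hat u,\ b(c_1,\dots,c_J))$. Here each $c_i$ is drawn independently from the acceptable colors of block $i$, with probability proportional to the weight
\[
\exp\Big(-\vartheta\sum_{t\in\text{run }j}\chi_t(i,c)\Big).
\]
\end{enumerate}
The sum in rule 3 includes the future rounds of the run. (The sampling rule is the exponential mechanism of \cite{MT}.) Under rules 2 and 3, the inner product of the answer with the query is at least $z_{a-1}\cdot u+\tau\|u\|$. Hence every answer $x$ satisfies
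\begin{equation}\label{eq:valid}
x\cdot(u,w)\ge(z,0)\cdot(u,w).
\end{equation}
On the last $T-mr$ rounds, $g_t=0$ and the oracle returns $(z,0)$.

\subsection{Analysis}
Let $\mE_0$ be the event that \eqref{eq:azuma} holds for all intervals $I$ and all coordinate vectors $u$. It depends only on the signal.

\begin{lemma}\label{lem:game}
For $L$ large enough, a player that makes at most $Q$ calls and plays previously returned answers $x_t$ has
\[
\E\Big[\one_{\mE_0}\sum_tg_t\cdot\big((z,0)-x_t\big)\Big]\ge\frac{L^3\sqrt T}{150}.
\]
\end{lemma}
\begin{proof}
\textit{A typical event.} Let $\mE$ be the intersection of $\mE_0$ with the following two events:
\begin{itemize}
\item $|\sum_{t\in\text{run }j}\chi_t(i,c)|\le L\sqrt r$ for all $j,i,c$;
\item \eqref{eq:azuma} holds for every query $(u,w)$ and every interval $I$ of runs strictly after the run of that query.
\end{itemize}
On $\mE$, rule 1 never applies. To see this, split $z-z_{a-1}$ into the contributions of the runs up to $j$ and of those after $j$. The first has norm at most $L\sqrt{2/n}$, by $\mE_0$. The second has inner product at most $L/\sqrt n$ with $\hat u$. These bounds sum to less than $\tau$.

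Consider the game with rule 1 deleted, using the same randomness. In that game, a query is independent of the fresh vectors of later runs. By Hoeffding's inequality, \eqref{eq:azuma} and a union bound, $\mE$ fails there with probability at most $2^{O(L)}e^{-L^2/2}$. When $\mE$ holds in that game, the two games coincide. So in the real game too,
\begin{equation}\label{eq:bad}
\Pr(\mE^c)\le2^{O(L)}e^{-L^2/2}.
\end{equation}

\textit{The noise payoff.} Fix a round $t$ in run $j$. Let $q$ be the number of calls of this run that were answered by rule 3 before the play on round $t$. Let $N(i,c)$ count those that drew color $c$ in block $i$. Define $\beta_t(i,c)$ as the conditional expectation of $\chi_t(i,c)$ given the player's random seed, the entire signal, all other noise signs, and all answers received before this play. Both $x_t$ and $\one_{\mE_0}$ are determined by these data. We may therefore replace $\chi_t$ by $\beta_t$ in $\E[\one_{\mE_0}\,g_t\cdot x_t]$.

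The likelihood of the answers depends on $\chi_t(i,c)$ only through the $q$ draws in block $i$. Their acceptable sets are determined by the conditioning. Regard $\chi_t(i,c)$ as a variable in $[-1,1]$. The derivative of the log-likelihood is $\vartheta(\Sigma-N(i,c))$, where $\Sigma$ is the sum over the $q$ draws of the probability of drawing $c$. Let $\delta\in[0,q]$ be the average of $\Sigma$ over $[-1,1]$. Bayes' rule gives
\[
\beta_t(i,c)=\tanh\big(\vartheta(\delta-N(i,c))\big).
\]
On $\mE$, all weights stay in $[1/2,2]$ as the variable ranges over $[-1,1]$, because $\vartheta(L\sqrt r+2)\le\ln2$. Each draw then selects $c$ with probability at most $8/k$, so $\delta\le8q/k$. The function $\tanh$ is increasing and $1$-Lipschitz, and $\tanh\vartheta\ge\vartheta/2$. Thus, on $\mE$,
\[
-\vartheta N(i,c)\le\beta_t(i,c)\le\frac{8\vartheta q}k-\frac\vartheta2\,\one\{N(i,c)\ge1\}.
\]
Call $x_t$ \textit{fresh} if it was returned by rule 3 during run $j$, and let $b$ be the noise part of $x_t$. Since $\sum_cN(i,c)=q$ for each $i$, \eqref{eq:params} gives, on $\mE$,
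\begin{equation}\label{eq:noise}
\frac{\beta_t\cdot b}{\sqrt n}\le4\eta\tau\Big(\frac{9q}k-\frac12\,\one\{x_t\text{ is fresh}\}\Big).
\end{equation}
Without $\mE$, the bound $\delta\le q$ still shows that the left side is at most $8\eta\tau Q$.

\textit{The signal payoff.} If run $j$ lies in era $a$, then $e_j$ is orthogonal to $z_0,\dots,z_{a-1}$. So on $\mE$, the signal payoff is $0$ for an answer of rule 2. It is at most $2\eta\tau L/\sqrt n$ for an answer of rule 3 from an earlier run. For a fresh answer it is at most $2\eta\tau$, which is cancelled by the negative term in \eqref{eq:noise}. On $\mE_0$ alone, it is at most $\eta(L+2\tau)$.

\textit{Summing up.} Add the signal payoffs and the terms $\beta_t\cdot b/\sqrt n$ over all rounds. Each call is counted in $q$ on at most $r$ rounds. By \eqref{eq:params}, the total on $\mE$ is at most
\[
\eta r\Big(\frac{2m\tau L}{\sqrt n}+\frac{36\tau Q}k\Big)\le\frac{114}L\,\eta r\sqrt m.
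\]
By \eqref{eq:bad}, the event $\mE_0\setminus\mE$ adds at most $\eta r\,2^{O(L)}e^{-L^2/2}$ to the expectation.

The comparator earns $\sum_tg_t\cdot(z,0)=\eta r\sqrt m\,\|z\|^2$. Since $\|z\|^2\le m$, we have $\E[\one_{\mE_0}\|z\|^2]\ge1/2-m\Pr(\mE^c)$. For large $L$, the expectation in the lemma is therefore at least
\[
\frac{\eta r\sqrt m}4=\frac{L^3\sqrt{mr}}{96}\ge\frac{L^3\sqrt T}{150}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\Theta$ be the orthogonal map of $\reals^{2n}$ that fixes the signal coordinates and applies a normalized $k\times k$ Hadamard matrix to each noise block. On $\mE_0$, every possible answer $x$, including $(z,0)$, has $\|\Theta x\|_\infty\le\omega:=7L/\sqrt n$. Indeed, the signal coordinates are at most $L/\sqrt n+2\tau$ in absolute value, and the rotated noise coordinates are at most $2/\sqrt n$.

Let $\bar\alpha=\max\{\alpha,1/\alpha\}>1$ and $o=\omega(\bar\alpha+1)/(\bar\alpha-1)$. Define
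\[
\iota(x)=(o\one+\Theta x,\ o\one-\Theta x)\in[o-\omega,o+\omega]^{4n}.
\]
Since $4n\le d$, we may pad with zeros and ignore the other coordinates of queries. Let $\mK$ consist of the closure of the images of all possible answers, together with the point $\iota(z,0)/\alpha$. Its points have norm at most $R:=2\sqrt n\,\bar\alpha(o+\omega)$, which is $L$ times a constant depending only on $\alpha$.

Let $\varepsilon=1$ if $\alpha<1$ and $\varepsilon=-1$ if $\alpha>1$. For $c=(c',c'')\in\reals^{4n}_+$, put $\tilde c=\varepsilon\Theta^\top(c'-c'')$. Then
\begin{equation}\label{eq:embed}
c\cdot\iota(x)=o\|c\|_1+\varepsilon\,\tilde c\cdot x.
\end{equation}
We answer a query $c$ with $\iota(x)$, where $x$ is the answer to $\tilde c$ in the game above. This answer is $\alpha$-approximate relative to $\iota(z,0)/\alpha$, by \eqref{eq:valid} and \eqref{eq:embed}. It is $\alpha$-approximate relative to all other points of $\mK$, because $(o+\omega)/(o-\omega)=\bar\alpha$.

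Let $f_t\in\reals^{4n}_+$ consist of the positive and negative parts of $\varepsilon\Theta g_t$. Then $\tilde f_t=g_t$ and $\|f_t\|\le F:=\sqrt2$. Comparing with $\iota(z,0)/\alpha$ and using \eqref{eq:embed}, we get
\[
T\cdot\areg\ge\sum_tg_t\cdot\big((z,0)-x_t\big).
\]
Through these maps, the given algorithm is a player as in Lemma \ref{lem:game}. (Off $\mE_0$, we replace any illegal behavior by an arbitrary legal one.) By averaging, we can fix the signal, the noise and the oracle's coins so that $\mE_0$ holds and $\E[\areg]\ge L^3T^{-1/2}/150$. For $L\ge L_\alpha$, this is at least $L\cdot RF\,T^{-1/2}$.

Finally, suppose the queries are deterministic. We may assume that no query is repeated, since reusing an old answer does not change the behavior against a fixed map. Once the instance is fixed as above, so is the sequence of queries and answers. Define a map by this sequence, and let it return $\iota(z,0)$ on all other queries. It is a valid oracle and produces the same execution.
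\end{proof}

\section{Open Problems}
Two questions remain for oracles that are fixed maps. Can random queries beat $\mQ(d,T)$ in that case? Can deterministic queries attain $d^{5/2}\,\mathrm{polylog}(T)$ calls when $T$ is much larger than $d^2$? It would also be useful to close the logarithmic gaps, and to obtain Theorem \ref{thm:main} without log-concave sampling.

\end{document}
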